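# Hidden Oscillations of a Continuous-Time Accelerated Algorithm for Distributed Optimization over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The accelerated algorithm of Fitri and Kim (2020) evaluates each gradient at a filtered copy of the communicated state. This paper asks which coupling gains $\kappa$ make it fail when the local costs are $\mu$-strongly convex with $M$-Lipschitz gradients. Consider a strongly connected, weight-balanced digraph whose Laplacian has sector ratio at least 20, such as a directed ring with at least 63 agents, and let $\mu$ be sufficiently large for that graph. Then all quadratic problems converge at every gain. Nevertheless, up to graph-dependent constant factors, the gains that fail for some problem are exactly those between $\mu$ and $M$. The failures are periodic solutions, constructed in dimension $O(\sqrt\mu)$, that coexist with a locally exponentially stable optimum. In a family with additional damping $\sigma$ and integral-to-proportional ratio $b$, such a window occurs on long directed rings whenever $\sigma<b$. It occurs on no strongly connected balanced digraph when $\sigma\ge b$ and $\mu>b(1+\sigma-b)$. For $b=1$, the boundary case is Nesterov's flow for strongly convex costs.

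**Keywords:** continuous-time, distributed optimization, directed graph, momentum, Kalman problem

## 1. INTRODUCTION

Many continuous-time methods for distributed optimization combine a local descent dynamics with proportional-integral coupling. Their convergence on directed graphs is usually guaranteed by a condition on the coupling gain. Gharesifard and Cortés (2014) showed, by a linear instability, that the plain saddle-point dynamics can fail on balanced digraphs, and repaired it with an extra gain. Kia et al. (2015) proved convergence for gains that are large relative to the Lipschitz constant of the gradients, and reported that every gain worked in their simulations. Li et al. (2019) obtained small-gain conditions from input-feedforward passivity, and Li et al. (2026) obtained sufficient conditions for nonconvex local costs from dissipativity. Flows with momentum on undirected graphs are studied by Fitri and Kim (2020), Lee and Shim (2022) and Ren et al. (2026).

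The algorithm of Fitri and Kim (2020) has an unusual structure. The agents exchange a variable $z$, but they evaluate their gradients at a low-pass filtered copy $x$. A single agent then follows the heavy-ball flow, which converges for every smooth strongly convex cost. The discrete heavy-ball method of Polyak (1964) behaves differently: it can converge on all quadratics of a class and cycle on another member (Lessard et al., 2016; Goujaud et al., 2025; Pasechnyuk-Vilensky and Takáč, 2026). This suggests a question. Can a directed network bring such cycles back without any discretization, and if so, at which gains? This is an instance of the Kalman problem, which has a negative answer for general feedback systems (Fitts, 1966). We know of no earlier example, among continuous-time distributed optimization algorithms, that converges for all quadratic costs and fails for other smooth strongly convex ones.

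This paper gives three results. First, on balanced digraphs that are far enough from symmetric, and for large enough $\mu$, we determine both ends of the set of failing gains up to constant factors. Weak coupling works however large $M$ is, strong coupling works, and intermediate coupling does not. Second, under the same assumptions no quadratic problem fails at any gain. Thus a gain condition linear in $M$ is necessary in the high-gain regime, although no eigenvalue test reveals it. Third, we find the exact amount of additional damping that removes the phenomenon on all strongly connected balanced digraphs for large $\mu$.

Several tools are borrowed. The costs in our examples are squared distances to convex hulls, as in Goujaud et al. (2025). Building destabilizing nonlinearities from frequency data goes back to the study of multiplier duality; see Seiler and Carrasco (2021) and Kharitenko and Scherer (2022). Our small-gain proof is a time-domain version of an argument with Popov and Zames–Falb multipliers (Zames and Falb, 1968), and our high-gain Lyapunov functions adapt those of Kia et al. (2015). The new ingredient is an exchange of energy between slow disagreement modes and a band of fast consensus modes.

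## 2. NOTATION AND PRELIMINARIES

The imaginary unit is $i$, and agents are indexed by $j$ and $l$. We write $x\cdot y$ for the Euclidean inner product and identify $\mathbb C^n$ with $\mathbb R^{2n}$. For $0<\mu\le M$, let $\mathcal F(\mu,M)$ be the class of $\mu$-strongly convex functions with $M$-Lipschitz gradient. If $f\in\mathcal F(\mu,M)$ and $\nabla f(0)=0$, then $x\cdot\nabla f(x)\ge\mu\|x\|^2$ and $\|\nabla f(x)\|^2\le M\,x\cdot\nabla f(x)$. The convex conjugate of $\phi$ is $\phi^*$.

A digraph with $N\ge2$ nodes and weights $a_{jl}\ge0$, $a_{jj}=0$, has Laplacian $L$ given by $(Lz)_j=\sum_l a_{jl}(z_j-z_l)$. It is balanced if $\mathbf 1^\top L=0$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$ and $d_{\max}=\max_jL_{jj}$, and let $\lambda_2$ be the second smallest eigenvalue of $(L+L^\top)/2$. We also write $L$ and $\Pi$ for their Kronecker products with $I_d$.

For a strongly connected balanced digraph, $\lambda_2>0$, the range of $L$ is $\mathbf 1^\perp$, and $z\cdot Lz=\frac12\sum a_{jl}\|z_j-z_l\|^2$. Hence, using Cauchy–Schwarz for the second inequality,
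$$z\cdot Lz\ge\lambda_2\|\Pi z\|^2,\qquad \|Lz\|^2\le2d_{\max}\,z\cdot Lz.\tag{1}$$
The *sector ratio* of the graph is
$$\Theta=\max\left\{\frac{|\operatorname{Im}y^*Ly|}{\operatorname{Re}y^*Ly}:\ y\in\mathbb C^N,\ \Pi y\ne0\right\}.$$
It vanishes exactly for undirected graphs. The unit-weight directed ring has a normal Laplacian with eigenvalues $1-e^{2\pi ik/N}$, so $\Theta=\cot(\pi/N)$.

For an integer $m\ge2$, put $s_n=(m-|n|)/m^2$ for $|n|<m$. These weights sum to one and define the normalized Fejér kernel
$$\Phi_m(\tau)=\sum_{|n|<m}s_n\cos n\tau=\left(\frac{\sin(m\tau/2)}{m\sin(\tau/2)}\right)^2.$$
For $|\tau|\le\pi$,
$$0\le\Phi_m(\tau)\le\frac{\pi^2}{m^2\tau^2},\qquad 1-\Phi_m(\tau)\ge\frac1{40}\min\{1,m^2\tau^2\}.\tag{2}$$
For $|\tau|\le\pi/m$, the last bound follows from $1-\cos n\tau\ge2n^2\tau^2/\pi^2$ and $\sum s_nn^2=(m^2-1)/6\ge m^2/8$. For $\pi/m\le|\tau|\le\pi$, it follows from $\Phi_m\le(m\sin(\pi/2m))^{-2}\le1/2$.

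## 3. PROBLEM STATEMENT AND ALGORITHM

### 3.1 Problem Formulation

The agents seek the minimizer $x^\star\in\mathbb R^d$ of $\sum_{j=1}^Nf_j$. The following assumption holds throughout.

**Assumption 1.** Each $f_j$ belongs to $\mathcal F(\mu,M)$. The digraph is strongly connected and balanced.

We write $f(x)=\sum_jf_j(x_j)$ for the network variable $x=(x_1,\dots,x_N)$.

### 3.2 The Algorithm with Adjustable Damping

For $\eta,\kappa,b>0$ and $\sigma\ge0$, consider
$$\begin{aligned}\dot x&=\eta(z-x),\\ \dot z&=\eta\sigma(x-z)-\eta\nabla f(x)-\eta\kappa Lz-\eta v,\\ \dot v&=\eta b\kappa Lz,\end{aligned}\tag{3}$$
on the invariant subspace $\sum_jv_j=0$. The algorithm of Fitri and Kim (2020) is the case $\sigma=0$, $b=1$. Since $\eta$ only rescales time, we set $\eta=1$.

We say that (3) *converges* if its equilibrium is globally asymptotically stable on this subspace. For a given graph, the *failure set* $\mathcal B(\mu,M)$ consists of the gains $\kappa$ at which (3) does not converge for some dimension $d$ and some costs in $\mathcal F(\mu,M)$.

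We use the abbreviations
$$\gamma=1+\sigma,\qquad\beta=\max\{b-\sigma,0\},\qquad\rho(\omega)=1+b+i(\omega-b/\omega).$$
If $x=Xe^{i\omega t}$ with $\omega>0$, the first and third equations of (3) are solved by $z=(1+i\omega)x$ and $v=b\kappa Lz/(i\omega)$, and then $\sum_jv_j=0$. The second equation holds exactly when the gradient term equals
$$\big[(\omega^2-i\gamma\omega)X-\kappa\rho(\omega)LX\big]e^{i\omega t}.\tag{4}$$

## 4. MAIN RESULT

We first identify gains at which (3) converges, and then construct periodic solutions at the intermediate gains. The first lemma is Lemma 1 of Fitri and Kim (2020), in our setting.

**Lemma 1.** The only equilibrium of (3) with $\sum_jv_j=0$ is $x_j=z_j=x^\star$, $v_j=-\nabla f_j(x^\star)$.

**Proof.** At an equilibrium, $z=x$, $Lx=0$ and $v=-\nabla f(x)$. So the $x_j$ agree, and their gradients sum to zero. ∎

### 4.1 Gains That Guarantee Convergence

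Define
$$E=1+\min\{\sigma,b\},\qquad\alpha=\frac E{1+b},\qquad\ell=\alpha b,$$
$$\mu_1=\ell(\gamma-\ell),\qquad\mu_2=\frac{\beta\big((1+b)\Theta+\sqrt b\big)^2+\gamma b}{1+b}.$$
Note that $\alpha+\ell=E\le\gamma$ and $\beta=(1-\alpha)(1+b)$.

**Theorem 2.** Under Assumption 1, each of the following conditions implies that (3) converges:

1. $\beta^2\kappa d_{\max}<E(\mu-\mu_1)$;
2. $\kappa\lambda_2\ge2\max\{M,\sigma,b\}+b$;
3. the graph is undirected;
4. the costs are quadratic and $\mu\ge\mu_2$.

**Proof.** Translate the equilibrium to the origin and subtract from each $f_j$ its affine approximation at $x^\star$. This preserves (3) and $\sum_jv_j=0$, and gives $f(0)=0$, $\nabla f(0)=0$.

*Condition 1.* Choose $\mu'\in(\mu_1,\mu)$ such that $\delta=\mu'-\mu_1$ satisfies $\beta^2\kappa d_{\max}<E\delta$. The function $\phi=f-\mu'\|x\|^2/2$ is strongly convex, so $\phi^*$ is continuously differentiable. With $u=-\kappa Lz$, the algorithm reads
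$$\ddot x+\gamma\dot x+\mu'x+\nabla\phi(x)=u-v,\qquad\dot v=-bu.$$
For the analysis only, introduce the filters $\dot h=\dot x-\ell h$ and $\dot\chi=u-\ell\chi$, started at zero. Put $w=\dot x+\alpha x$ and
$$q=-\frac v\ell-\Big(\frac1\alpha-1\Big)\chi-\dot x-(\gamma-\ell)h-\frac{\mu'}\ell(x-h).$$
Differentiation gives
$$\dot q=\big[u+(1-\alpha)b\chi\big]-\big[\ddot x+(\gamma-\ell)\dot h+\mu'h\big]=\nabla\phi(x)-\ell q.\tag{5}$$
We pair the terms of (5) with $w$, using
$$\begin{aligned}S_1&=\phi(x)-\ell x\cdot q+(E/\ell)\phi^*(\ell q),\\ T&=\tfrac12\|h\|^2+\tfrac1{2b}\|x-h\|^2,\\ S_2&=\tfrac12\|w\|^2+\tfrac\alpha2(\gamma-E)\|x\|^2+\delta T,\\ S_3&=(1-\alpha)\big((1+b)h-x\big)\cdot\chi.\end{aligned}$$

Let $\xi=\nabla\phi^*(\ell q)$. Then $\dot q=\nabla\phi(x)-\nabla\phi(\xi)$, so monotonicity of $\nabla\phi$ gives
$$\dot S_1=w\cdot\dot q-E(x-\xi)\cdot\dot q\le w\cdot\dot q.$$
Since $\dot T=w\cdot h-E\|h\|^2$,
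$$w\cdot\big[\ddot x+(\gamma-\ell)\dot h+\mu'h\big]=\dot S_2+(\gamma-E)\|\dot x\|^2+\delta E\|h\|^2.$$
Differentiating $S_3$ and using $w=z-(1-\alpha)x$ gives
$$w\cdot\big[u+(1-\alpha)b\chi\big]=z\cdot u+\dot S_3-\beta h\cdot(u-2\ell\chi).$$
With $\nu=\beta^2/(2\delta E)$, the last term is at most $\frac12\delta E\|h\|^2+\nu\|u-2\ell\chi\|^2$. Moreover, $\|u-2\ell\chi\|^2=\|u\|^2-\frac d{dt}(2\ell\|\chi\|^2)$.

Therefore $V=S_1+S_2-S_3+2\ell\nu\|\chi\|^2$ satisfies
$$\begin{aligned}\dot V&\le z\cdot u+\nu\|u\|^2-\tfrac12\delta E\|h\|^2\\ &\le-\kappa(1-2\nu\kappa d_{\max})\,z\cdot Lz-\tfrac12\delta E\|h\|^2,\end{aligned}$$
by (1). The choice of $\mu'$ ensures $2\nu\kappa d_{\max}<1$.

It remains to check that $V$ is positive definite. The Fenchel–Young inequality gives $S_1\ge\phi^*(\ell q)/b\ge\ell^2\|q\|^2/(2bM)$. Cauchy–Schwarz gives $\|(1+b)h-x\|^2\le2b(1+b)T$, whence
$$S_3^2\le2(\delta T)(2\ell\nu\|\chi\|^2)\le\tfrac12\big(\delta T+2\ell\nu\|\chi\|^2\big)^2.$$
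Thus $V$ dominates a positive definite quadratic form in $(x,h,w,q,\chi)$, and these variables determine $(z,v)$ linearly. If $\beta=0$, then $\chi$ appears in neither $q$ nor $V$ and is omitted.

On an invariant set where $\dot V=0$, we have $h=0$ and $Lz=0$. Hence $x$, $z$ and $v$ are constant, and they vanish by Lemma 1. LaSalle's principle (Khalil, 2002) gives convergence.

*Conditions 2 and 3.* Write $g=\nabla f(x)$ and $V_0=f(x)+\frac12\|z\|^2+\frac\sigma2\|x\|^2$. Then
$$\dot V_0=-g\cdot x-\sigma\|\dot x\|^2-\kappa z\cdot Lz-z\cdot v.$$
For an undirected graph, take $V=V_0+v\cdot L^\dagger v/(2b\kappa)$, where $L^\dagger$ is the pseudoinverse. The added term has derivative $z\cdot v$, so $\dot V\le-\mu\|x\|^2$.

Under condition 2, let $\epsilon=1/(2\max\{M,\sigma,b\})$, $y=v+b\Pi z$ and $V=V_0+\epsilon\|y\|^2/(2b)$. Since $\dot y=-b\Pi(\sigma\dot x+g)-bv$,
$$\begin{aligned}\dot V\le{}&-g\cdot x-\sigma\|\dot x\|^2-(\kappa\lambda_2-b)\|\Pi z\|^2-\epsilon\|y\|^2\\ &+\|y\|\big(\|\Pi z\|+\epsilon\sigma\|\dot x\|+\epsilon\|g\|\big).\end{aligned}$$
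The second line is at most
$$\tfrac34\epsilon\|y\|^2+\epsilon^{-1}\|\Pi z\|^2+\epsilon\sigma^2\|\dot x\|^2+\epsilon M\,g\cdot x.$$
Hence $\dot V\le-\mu\|x\|^2/2$. In both cases $V$ is positive definite and radially unbounded, and $x\equiv0$ forces $z\equiv v\equiv0$. LaSalle's principle again applies.

*Condition 4.* Now $\nabla f(x)=Hx$ with $H=H^\top\succeq\mu I$, and (3) is linear. By condition 2, it is Hurwitz for large $\kappa$. By continuity of eigenvalues, it suffices to exclude imaginary eigenvalues for every $\kappa>0$. Lemma 1 excludes zero.

An eigenvalue $i\omega$ with $\omega>0$ gives, by (4), a unit vector $X$ such that
$$X^*HX=\omega^2-i\gamma\omega-\kappa\rho(\omega)\zeta,\qquad\zeta=X^*LX.\tag{6}$$
Here $|\operatorname{Im}\zeta|\le\Theta\operatorname{Re}\zeta$. The imaginary part of (6) shows that
$$(\omega-b/\omega)\operatorname{Re}\zeta+(1+b)\operatorname{Im}\zeta<0.$$
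Hence $\operatorname{Re}\zeta>0$ and $\omega<(1+b)\Theta+\sqrt b$. Multiplying (6) by $\overline{\rho(\omega)}$ and taking real parts gives
$$(1+b)X^*HX=(b-\sigma)\omega^2+\gamma b-\kappa|\rho(\omega)|^2\operatorname{Re}\zeta<(1+b)\mu_2.$$
This contradicts $\mu\ge\mu_2$. ∎

### 4.2 Gains That Admit Periodic Solutions

A *mode* is a pair $(\omega,X)$ with $\omega>0$ and $X\in\mathbb C^N$. Motivated by (4), we associate with it
$$G=(\omega^2-\mu-i\gamma\omega)X-\kappa\rho(\omega)LX,\qquad P_j=\overline{X_j}\,G_j.$$
For a finite family of modes, define the following sums over the family:
$$F_j(t)=\sum\operatorname{Re}\big[P_j(1-e^{-i\omega t})\big],\qquad Q_j(t)=\sum|G_j|^2(1-\cos\omega t).$$

**Lemma 3.** Let $M>\mu$. Take $n$ modes, not all with $X=0$, whose frequencies are integer multiples of a common number. Suppose that $(M-\mu)F_j(t)\ge Q_j(t)$ for all $j$ and $t$. Then there are costs in $\mathcal F(\mu,M)$ on $\mathbb R^{2n}$ for which (3) has a nonconstant periodic solution. Each cost is minimized at the origin and is quadratic near it.

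**Proof.** Give each mode its own complex coordinate. Let $x_j(t)$ and $g_j(t)$ be the periodic curves in $\mathbb C^n$ with coordinates $X_je^{i\omega t}$ and $G_je^{i\omega t}$. Let $K_j$ be the convex hull of $g_j(\mathbb R)$, which is compact, and set
$$f_j(x)=\frac M2\|x\|^2-\frac{\operatorname{dist}\big((M-\mu)x,K_j\big)^2}{2(M-\mu)}.$$
Then $\nabla f_j(x)=\mu x+\operatorname{proj}_{K_j}((M-\mu)x)$. Projection onto a closed convex set is monotone and nonexpansive, so $f_j\in\mathcal F(\mu,M)$.

For all $t$ and $t'$,
$$\big((M-\mu)x_j(t)-g_j(t)\big)\cdot\big(g_j(t)-g_j(t')\big)=(M-\mu)F_j(t-t')-Q_j(t-t')\ge0.$$
Thus $g_j(t)$ is the projection of $(M-\mu)x_j(t)$ onto $K_j$, and $\nabla f_j(x_j(t))=\mu x_j(t)+g_j(t)$. By (4), applied to each coordinate, the curves $x_j$ extend to a periodic solution of (3).

The curve $g_j$ has mean zero, so $0\in K_j$. A linear functional that is nonnegative on $K_j$ has mean zero along the curve and therefore vanishes on $K_j$. Hence $0$ is in the relative interior of $K_j$. Near the origin, projection onto $K_j$ is then the linear projection onto its span, which proves the last assertion. ∎

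The next lemma is the only place where $\sigma<b$ is used.

**Lemma 4.** Let $\sigma<b$. There are $\varepsilon,W>0$, finitely many positive integer multiples $\omega_k$ of $W$, and weights $w_k>0$ with the following property. If
$$c_k=(i-\varepsilon)\rho(\omega_k),\qquad A=\frac1\gamma\sum_kw_k\omega_k\operatorname{Im}c_k,$$
then
$$p(t):=A+\sum_kw_k\operatorname{Re}\big[c_k(1-e^{-i\omega_kt})\big]>0\quad\text{for all }t.$$
For $\sigma=0$ and $b=1$, one may take $\varepsilon=1/20$.

**Proof.** First let $\varepsilon=0$, so that $c_k=b/\omega_k-\omega_k+i(1+b)$. For $1\le k<K$, take
$$\omega_k=kW,\qquad w_k\omega_k=\frac{2(K-k)}{K(K-1)}.$$
Then $\sum w_k\omega_k=1$, so $A=(1+b)/(1+\sigma)>1$. Also,
$$\sum_kw_k\omega_k(1-\cos\omega_kt)=\frac K{K-1}\big(1-\Phi_K(Wt)\big)\le\frac K{K-1}.$$
Therefore $p\ge A-K/(K-1)-(1+b)/W$, which is positive for large $K$ and $W$. Positivity persists for small $\varepsilon>0$, because $p$ is periodic in $t$ and affine in $\varepsilon$.

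For $\sigma=0$, $b=1$ and $\varepsilon=1/20$, take frequencies $2,4$ with weights $5,1$. Then $c_1=-1.6+1.925i$, $c_2=-3.85+1.8125i$ and $A=26.5$. Writing $\mathsf c=\cos2t$ and $\mathsf s=\sin2t$, and using $\mathsf c^2+\mathsf s^2=1$, we find
$$p=5.65+8\mathsf c+12.85\mathsf c^2-(9.625+3.625\mathsf c)\mathsf s+5.15\mathsf s^2.$$
Minimizing over $\mathsf s\in\mathbb R$ gives $p\ge1.15-4.62|\mathsf c|+12.2\mathsf c^2>0.7$. ∎

**Theorem 5.** Let $\sigma<b$, and put $\Theta_0=1/\varepsilon$ with $\varepsilon$ from Lemma 4. For every strongly connected balanced digraph with $\Theta\ge\Theta_0$, there is a constant $C_0$, depending only on $\sigma$, $b$ and the graph, with the following property. Whenever
$$\mu\ge1,\qquad C_0\mu\le\kappa\le M/C_0,$$
there are costs in $\mathcal F(\mu,M)$, in dimension $d\le C_0\sqrt\mu$, for which (3) has a nonconstant periodic solution. The costs have a common minimizer and are quadratic near it.

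**Proof.** We construct modes that satisfy Lemma 3. The positive constants $c$ and $C$ below do not depend on $\mu$, $\kappa$, $M$ or $t$. Put $\vartheta=\sqrt{\mu/\kappa}$, which is small when $C_0$ is large.

Take the data of Lemma 4, and replace $W$ by a submultiple so that $W\le\sqrt b/2$. Every frequency below is a multiple of $W$, so it suffices to consider $|t|\le\pi/W$. Note that $A=p(0)>0$ and $p'(0)=-\gamma A$.

*Step 1: slow modes.* Let $y_R+iy_I\in\mathbf 1^\perp$ attain the sector ratio. Then $y_R\ne0$. Along $y=y_R+isy_I$, $-1\le s\le1$, the ratio $\operatorname{Im}y^*Ly/\operatorname{Re}y^*Ly$ varies continuously between $-\Theta$ and $\Theta$. After rescaling, we can therefore fix $y$ with $y^*Ly=N(\varepsilon-i)$. Since $L$ has range $\mathbf 1^\perp$, we can also fix $y'$ with
$$(Ly')_j=\varepsilon-i-\overline{y_j}(Ly)_j\quad\text{for all }j.$$

Let $r=(\kappa\mu)^{-1/4}$, so that $\mu r^2=\vartheta$ and $\kappa r^2=1/\vartheta$. At each frequency $\omega_k$, use the two modes
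$$X=\sqrt{w_k/\kappa}\;y,\qquad X=\sqrt{w_k}\;r(\mathbf 1+\vartheta y').$$
For the first,
$$P_j=-w_k\rho(\omega_k)\overline{y_j}(Ly)_j+O(\vartheta^2).$$
For the second, $G=-\sqrt{w_k}\,\rho(\omega_k)Ly'/r+O(\mu r)$, and so
$$P_j=-w_k\rho(\omega_k)(Ly')_j+O(\vartheta).$$
The two values of $P_j$ add up to $w_kc_k+O(\vartheta)$ for every agent. Both modes satisfy $\|G\|^2\le C\kappa$.

*Step 2: fast consensus modes.* Let $m=\lceil R\sqrt\mu\rceil$, where $R\ge2$ is a constant chosen below. For $|n|<m$, use
$$\Omega_n=(2m+n)W,\qquad X=\sqrt{As_n}\;\Omega_n^{-1}\mathbf 1.$$
These modes have $P_j=As_n(1-\mu/\Omega_n^2-i\gamma/\Omega_n)$. Define
$$\Delta(t)=\sum_ns_n(1-\cos\Omega_nt),\qquad J(t)=\sum_ns_n\frac{\sin\Omega_nt}{\Omega_n},\qquad\psi(t)=\min\{1,m^2t^2\}.$$
Since $\Delta(t)=1-\cos(2mWt)\Phi_m(Wt)$, the bounds (2) give
$$c\,\psi(t)\le\Delta(t)\le2,\qquad\Delta(t)\ge1-\frac{\pi^2}{(mWt)^2}.\tag{7}$$

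Without the $O(\vartheta)$ errors of Step 1, every $F_j$ would equal
$$F^0(t)=A\sum_ns_n\Big(1-\frac\mu{\Omega_n^2}\Big)(1-\cos\Omega_nt)+\gamma AJ(t)+p(t)-A.$$
We claim that $F^0\ge c\Delta$ for a suitable $R$.

Because $mW\le\Omega_n\le3mW$, we have $\mu/\Omega_n^2\le(RW)^{-2}$, $|J|\le(RW)^{-1}$ and $|J(t)-t|\le C|t|\psi(t)$. For $|t|\le t_0\le1$, Taylor's theorem gives
$$|p(t)-A+\gamma At|\le Ct^2\le C(t_0^2+R^{-2})\psi(t).$$
The constants in these estimates and in (7) are independent of $t_0$ and $R$. Thus, for $|t|\le t_0$,
$$F^0(t)\ge\big[A-A(RW)^{-2}-C(t_0+R^{-2})\big]\Delta(t).$$
Fix $t_0$ so small that the bracket exceeds $A/2$ for all large $R$. For $t_0\le|t|\le\pi/W$, the second bound in (7) gives
$$F^0(t)\ge p(t)-\frac{A}{(RW)^2}-\frac{A\pi^2}{(RWt_0)^2}-\frac{\gamma A}{RW},$$
provided $RW\ge1$. This exceeds $\frac12\min p$ for large $R$. As $\Delta\le2$, the claim follows.

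We now fix $R$. Each fast mode then satisfies $|G_j|^2\le C\mu s_n$.

*Step 3: exact balance at each agent.* A nonnegative $F_j$ must satisfy $F_j'(0)=-\sum\omega\operatorname{Im}P_j=0$. We have $(F^0)'(0)=0$, so the modes chosen so far give $F_j'(0)=O(\vartheta)$. We remove this error with one more mode per agent.

Let $X=r_je_j$, where $e_j$ is the $j$th unit vector. This mode has $P_l=0$ for $l\ne j$, and
$$\omega\operatorname{Im}P_j=-r_j^2\big[\gamma\omega^2+\kappa L_{jj}(\omega^2-b)\big].$$
For large $\kappa$, this is at least $c\kappa r_j^2$ when $\omega=W$. It is at most $-c\kappa r_j^2$ when $\omega$ is a fixed multiple of $W$ exceeding $2\sqrt b$. Choosing the frequency according to the sign of the error, we obtain $F_j'(0)=0$ exactly, with $r_j^2\le C\vartheta/\kappa$. The new mode satisfies $|P_j|\le C\vartheta$ and $\|G\|^2\le C\kappa$.

*Step 4: verification.* The difference $F_j-F^0$ is a trigonometric polynomial. Its frequencies lie in a fixed finite set, its coefficients are $O(\vartheta)$, and it vanishes at $t=0$ together with its derivative. Hence, by (7),
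$$|F_j-F^0|\le C\vartheta t^2\le C\vartheta\Delta.$$
For large $C_0$, this gives $F_j\ge c\Delta$. The bounds on $G$ give
$$Q_j\le C\kappa t^2+C\mu\Delta\le C\kappa\Delta.$$
Since $M-\mu\ge C_0\kappa/2$, a large $C_0$ ensures $(M-\mu)F_j\ge Q_j$. There are $2m+O(1)\le C\sqrt\mu$ modes, and Lemma 3 completes the proof. ∎

### 4.3 The Failure Set

**Corollary 6.** Consider a strongly connected balanced digraph, and let $M\ge\mu$.

(a) Suppose that $\sigma<b$, $\Theta\ge\Theta_0$ and $\mu\ge\max\{1,2\mu_1,\mu_2\}$. There is a constant $C$, depending only on $\sigma$, $b$ and the graph, such that
$$[\,C\mu,\ M/C\,]\ \subseteq\ \mathcal B(\mu,M)\ \subseteq\ [\,\mu/C,\ CM\,].$$
All quadratic problems in $\mathcal F(\mu,M)$ converge at every gain. At each gain in the left interval, some problem has both a nonconstant periodic solution and a locally exponentially stable equilibrium.

(b) If $\sigma\ge b$ and $\mu>b(1+\sigma-b)$, then $\mathcal B(\mu,M)$ is empty.

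Consequently, some lower curvature bound $\mu$ guarantees convergence for all such graphs, all gains and all $M$ if and only if $\sigma\ge b$.

**Proof.** In (a), the left inclusion is Theorem 5. The right inclusion follows from conditions 1 and 2 of Theorem 2. Condition 4 covers the quadratic problems. It also gives local exponential stability, since the costs of Theorem 5 agree near their minimizer with quadratics in $\mathcal F(\mu,M)$.

In (b), we have $\beta=0$ and $\mu_1=b(1+\sigma-b)$, so condition 1 holds for every $\kappa$.

For the last statement, if $\sigma<b$, choose a directed ring with $\cot(\pi/N)\ge\Theta_0$ and apply Theorem 5 with $\max\{\mu,1\}$ in place of $\mu$. ∎

**Remark 7.** In case (a), no linearization detects the oscillation. Wherever the Jacobian of (3) exists, it is the system matrix of a quadratic problem in $\mathcal F(\mu,M)$, so it is Hurwitz on $\sum_jv_j=0$. This is the sense in which the oscillation is hidden. Some asymmetry of the graph is necessary, by condition 3 of Theorem 2.

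**Remark 8.** Reducing the integral gain cannot repair the algorithm with $\sigma=0$ on all graphs, since then $\sigma<b$ for every $b>0$. Adding damping does repair it. Take $\sigma=b=1$ and $\eta=\sqrt{\mu_0}$, and replace $f$ by $f/\mu_0$. A single agent then follows
$$\ddot x+2\sqrt{\mu_0}\,\dot x+\nabla f(x)=0,$$
the flow associated with Nesterov's method for strongly convex costs (Wilson et al., 2016). By Corollary 6(b), this version converges at every gain on every strongly connected balanced digraph, provided that $0<\mu_0<\mu$.

## 5. EXAMPLE

Consider the original algorithm, $\sigma=0$ and $b=1$, on the unit-weight directed ring with $N=63$. Here $d_{\max}=1$, $20<\Theta<20.04$ and $1/\lambda_2<202$. Also $E=\beta=1$, $\mu_1=1/4$ and $\mu_2<845$. For $M\ge\mu\ge845$, Theorems 2 and 5 give the following picture.

| Gain | Quadratic costs | All costs in $\mathcal F(\mu,M)$ |
|---|---|---|
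| $0<\kappa<\mu-1/4$ | converge | converge |
| $C_0\mu\le\kappa\le M/C_0$ | converge | some have a periodic solution |
| $\kappa\ge202(2M+1)$ | converge | converge |

Suppose that $M\ge C_0^2\mu$, and fix the costs supplied by Theorem 5 for one gain in the middle range. For this single problem, increasing the gain first destroys global convergence and later restores it. Increasing $\eta$ only makes the periodic solution run faster. Adding the term $\eta(x_j-z_j)$ to $\dot z_j$ gives convergence at every gain. We have not evaluated $C_0$ or optimized the ring size.

## 6. CONCLUSION

On sufficiently asymmetric balanced digraphs, and for sufficiently large $\mu$, the algorithm of Fitri and Kim (2020) has a window of failing gains that extends from order $\mu$ to order $M$. Quadratic costs never exhibit it. For large $\mu$, the window is absent on all strongly connected balanced digraphs exactly when the additional damping is at least the integral-to-proportional ratio.

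Three questions remain open. We have not determined the smallest sector ratio at which the window appears for all large $\mu$. Our examples use a dimension that grows with $\mu$, and we do not know whether a fixed dimension suffices. Finally, we do not know whether the periodic solutions can be made attracting.
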